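# Exact and Doubly Robust Kernel Tests for Conditional Distributions without the Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel statistics for comparing conditional distributions can be calibrated in finite samples when the propensity score is known. Otherwise, calibration is usually asymptotic and relies on fitted nuisance models. We show that the propensity need be neither known nor estimated. We construct a polynomial-time resampling test of conditional independence, and hence of equality of conditional distributions, that fits no model. It has level $\alpha$ at every sample size and for every test statistic, provided that one of the two nuisance conditional laws has its log-density in a given ball of a reproducing kernel Hilbert space (RKHS). The other law and the covariate distribution are arbitrary, and the user need not know which law is the smooth one. With kernel statistics, including the conditional maximum mean discrepancy at any level, the test is consistent against all alternatives with conditional densities. For Sobolev balls, its local power is that of an oracle who knows both nuisance laws and sees a fraction $1-1/m$ of the data, where the block size $m$ is chosen by the user.

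*Keywords:* Conditional Independence; Conditional Mean Embeddings; Permutation Tests.

## 1 Introduction

Given two samples of covariates and outcomes, one often asks whether the outcome depends on the covariate in the same way in both. After pooling the samples, with covariate $X$, outcome $W$ and sample label $T$, the question is whether $T$ and $W$ are independent given $X$. It underlies tests for treatment effects, checks of the covariate shift assumption, and comparisons of predictive models.

Moskvichev, Chau and Sejdinovic (2026) organize the kernel statistics for this problem into one family, the conditional maximum mean discrepancy (CMMD). They calibrate it with the resampling scheme of Rosenbaum (1984), which is valid in finite samples for any statistic but takes the true propensity score as input. They also give a doubly robust estimator. Its guarantee requires a rate for the product of two nuisance errors, and their test based on it still uses the true propensity. Some assumption is unavoidable, because with continuous covariates a test that is valid under every null law has no power (Shah and Peters, 2020; Lee et al., 2024). This leaves open whether, under a nonparametric assumption, one test can be exact, doubly robust and efficient. By *exact* we mean that the Type I error is at most $\alpha$ at every sample size.

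We show that it can. Our sampler rotates the values of $T$ inside blocks of $m$ nearby observations, while holding fixed a noisy kernel embedding of the pairs $(T_i,X_i)$. The variable $T$ need not be binary, so the results cover general conditional independence testing.

1. **Validity.** The test is exact for every statistic when the log-density of $T$ given $X$ lies in a given RKHS ball (Theorem 4.1).
2. **Power.** Two Gibbs sweeps suffice. The test is consistent, and its efficiency relative to an oracle who knows both nuisance laws is $1-1/m$ (Theorems 4.2 and 4.3).
3. **Robustness without rates.** If the propensity is merely measurable, the CMMD test keeps its asymptotic level and this efficiency whenever the conditional mean operator of the outcome exists (Theorem 4.3).
4. **Exact double robustness.** Running the sampler on both $T$ and $W$ gives a test that is exact when either conditional law lies in its ball. For Sobolev balls this costs no local power (Theorem 4.4).

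The main difficulty is to control the sampler when the data are far from its model, since the chain is then neither stationary nor mixed. Theorems 3.2 and 3.3 do this through two finite-sample inequalities.

Section 2 gives the setting and related work. Section 3 introduces the sampler, and Section 4 applies it to testing. All proofs are in the supplementary material.

## 2 Background

### 2.1 Problem Setup

Let $(X_i,T_i,W_i)$, $i=1,\dots,N$, be independent copies of $(X,T,W)$. The covariate takes values in a complete separable metric space $\mathcal X$, and $T,W$ take values in standard Borel spaces $\mathcal T,\mathcal W$. We test
$$H_0:\ T\perp\!\!\!\perp W\mid X .$$
We write $\mathbf X,\mathbf T,\mathbf W$ for the sample vectors, $\Phi$ for the standard normal distribution function, and $\alpha\in(0,1)$ for the level.

In the *two-sample case*, $\mathcal T=\{0,1\}$ and the propensity is $e(x)=\mathbb P(T=1\mid X=x)\in(0,1)$. The laws of $W$ given $X$ in the two groups are $P_{Y|X}$ and $Q_{Z|X}$, and $H_0$ says that they agree almost surely. Our finite-sample results hold conditionally on the group sizes, so they also cover designs in which these are fixed.

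### 2.2 Kernel Embeddings and Kernel Models

All kernels are measurable, and all Hilbert spaces are separable. The RKHS of a kernel $k$ is $\mathcal H_k$. Let $k$ and $\ell$ be bounded kernels on $\mathcal X$ and $\mathcal W$. The conditional mean embedding is $\mu_{W|x}=\mathbb E[\ell(\cdot,W)\mid X=x]$. We say that the *conditional mean operator exists* if $\mu_{W|x}=C_{W|X}k(\cdot,x)$ for a bounded operator $C_{W|X}$.

Let $\Delta=C_{Y|X}-C_{Z|X}$, and let $C$ be the covariance operator of a reference measure on $\mathcal X$. The squared level $s$ CMMD is $Tr(\Delta^*\Delta C^s)$. We use the overlap-weighted reference measure, for which
$$C_O=\mathbb E\big[e(X)(1-e(X))\,k(\cdot,X)\otimes k(\cdot,X)\big].$$

Our nuisance model is the kernel conditional exponential family (Arbel and Gretton, 2018), with unknown base density.

**Definition 1.** Let $h$ be a kernel on $\mathcal T\times\mathcal X$. The law of $T$ given $X$ belongs to $\mathcal M(h,r)$ if it has a density
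$$p(t\mid x)=p_1(t)\,p_2(x)\exp\{\theta(t,x)\}\tag{1}$$
with $\|\theta\|_{\mathcal H_h}\le r$. The nonnegative functions $p_1,p_2$ are arbitrary.

In the two-sample case with $h=tt'k(x,x')$, this says that the log-odds of $e$ lies, up to a constant, in the ball of radius $r$ in $\mathcal H_k$.

### 2.3 Related Work

The conditional randomization and permutation tests (Candès et al., 2018; Berrett et al., 2020) need the law of $T$ given $X$. If an approximation is used, their error bounds involve the total variation distance between laws of the whole vector $\mathbf T$. Rosenbaum (1984) removes an unknown logistic parameter by conditioning on its sufficient statistic, but with continuous covariates that statistic typically determines $\mathbf T$.

The closest work is approximate co-sufficient sampling (Barber and Janson, 2022), which conditions on a randomly perturbed estimator in a parametric model. The use of Gaussian noise to avoid degeneracy is theirs, and Theorem 4.1 is an infinite-dimensional form of that idea. Xie and Huang (2025) extend their method to further estimators, including sieves for Gaussian additive models, and study power in certain high-dimensional settings. Bhaduri et al. (2025) condition on posterior draws. Like Barber and Janson, we obtain exchangeable draws from a Markov chain by the method of Besag and Clifford (1989).

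Permuting labels uniformly among nearby points gives the local permutation test (Kim et al., 2022). Inexact matching can invalidate such tests; see Guo and Rothenhäusler (2023), Pimentel and Huang (2024) and Jin (2026) for conditions and corrections. Regression-based tests (Zhang et al., 2011; Shah and Peters, 2020; Jain and Luedtke, 2026) fit nuisance models and are calibrated asymptotically. For linear functionals, balancing weights can be efficient without smoothness of the propensity (Hirshberg and Wager, 2021), which parallels part (ii) of Theorem 4.3.

Our sweeps resemble the balancing walks of Alweiss et al. (2021), Liu et al. (2022) and Dwivedi and Mackey (2024). The ridge form of Theorem 3.2 resembles the covariance bound of Harshaw et al. (2024). Those methods create a new assignment, whereas we must reproduce the unknown law of an observed one. We know of no earlier test that is exact over a nonparametric union model and has power arbitrarily close to the oracle's.

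## 3 Resampling with a Noisy Embedding

Fix $m\ge2$ and suppose that $N=Jm$, discarding at most $m-1$ observations. Partition the indices into blocks $I_1,\dots,I_J$ of size $m$, each with a cyclic order. For $i\in I_j$ and $c\in\mathbb Z_m$, let $i+c$ be the index $c$ steps after $i$ in its block. The sampler also uses a kernel $h$ on $\mathcal T\times\mathcal X$, a noise level $\tau>0$, and a Gram matrix $K$ defined below.

**Assumption 1.** The blocks and their orders depend only on $\mathbf X$.

**Assumption 2.** The law of $T$ given $X=x$ has a jointly measurable density $p(t\mid x)$ with respect to a $\sigma$-finite measure, written $dt$.

**Assumption 3.** The kernel $h$ is bounded and $\tau\le1$. As $N\to\infty$, in probability,
$$\frac1N\sum_j\sum_{i,i'\in I_j}\min\{\operatorname{dist}(X_i,X_{i'}),1\}\to0,\tag{2}$$
together with $\tau\to0$ and $Tr(K)/(\tau^2N)\to0$.

Assumptions 1 and 2 are in force throughout. The second is automatic in the two-sample case.

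Assumption 3 is used only for asymptotic statements, and it can be met for every covariate distribution. All but an arbitrarily small mass is covered by finitely many sets of small diameter, so the partition minimizing (2) satisfies it. In $\mathbb R^d$ it suffices to form blocks inside the cells of a grid of mesh $N^{-1/(2d)}$ and to group the leftover points arbitrarily. By Lemma A.3, the choice
$$\tau=\min\big\{1,\ ((1+Tr(K))/N)^{1/4}\big\}$$
then meets the remaining conditions.

### 3.1 The Sampler

The sampler first hides the observed arrangement by rotating each block at random, which gives a vector $\mathbf T^\circ$. For a real or Hilbert-valued function $F$ on $\mathcal T\times\mathcal X$, define its $N$ *contrasts* by
$$\bar F_{jc}=\sum_{i\in I_j}F(T^\circ_{i+c},X_i)-\frac1m\sum_{c'\in\mathbb Z_m}\sum_{i\in I_j}F(T^\circ_{i+c'},X_i),$$
and put $\|\bar F\|^2=\sum_{j,c}\|\bar F_{jc}\|^2$. Functions of $t$ alone or of $x$ alone have zero contrasts.

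Let $\phi(t,x)=h(\cdot,(t,x))$, and let $K$ be the $N\times N$ Gram matrix of the $\bar\phi_{jc}$. The noise level $\tau$ may be any positive function of $\mathcal O=(\mathbf X,\mathbf T^\circ)$. For $\mathbf c\in\mathbb Z_m^J$, let $u(\mathbf c)\in\{0,1\}^N$ indicate the pairs $(j,c_j)$.

> **Algorithm 1: Resampling without the propensity**
>
> 1. Draw $\mathbf c^{(0)}$ uniformly from $\mathbb Z_m^J$. Define $\mathbf T^\circ$ by $T^\circ_{i+c_j^{(0)}}=T_i$ for $i\in I_j$.
> 2. Set $A=K^{1/2}/\tau$. Draw $g\sim\mathcal N(0,I_N)$ and set $y=Au(\mathbf c^{(0)})+g$.
> 3. Define the distribution $\pi_y(\mathbf c)\propto\exp\{-\|y-Au(\mathbf c)\|^2/2\}$.
> 4. *Backward sweep.* Start from $\mathbf c^{(0)}$. For $j=J,\dots,1$, redraw coordinate $j$ from its conditional law under $\pi_y$. Call the result $\mathbf c^*$.
> 5. *Forward sweeps.* Independently for $b=1,\dots,B$, start from $\mathbf c^*$ and redraw coordinates $j=1,\dots,J$ in the same way. Call the result $\mathbf c^{(b)}$.
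> 6. Return $T^{(b)}_i=T^\circ_{i+c_j^{(b)}}$ for $i\in I_j$ and $b=0,\dots,B$.

Note that $\mathbf T^{(0)}=\mathbf T$. The cost is $O(m^2N^2)$ kernel evaluations, one $O(N^3)$ matrix square root, and $O(N^2)$ operations per sweep. Taking $A=0$ would give uniform local rotations.

### 3.2 Balance

By Bayes' rule, the law of $\mathbf c^{(0)}$ given $\mathcal O$ is the product law $\nu$ with factors
$$\nu_j(c)\propto\prod_{i\in I_j}p(T^\circ_{i+c}\mid X_i).$$
For $a\in\mathbb R^N$, define the product law $\nu^a(\mathbf c)\propto\exp\{a^\top Au(\mathbf c)\}$, so that $\nu^0$ is uniform. We measure how well the kernel describes $p$ by
$$D=\min_a\Big\{\mathrm{KL}(\nu\,\|\,\nu^a)+\tfrac12\|a\|^2\Big\},\qquad D_0=\mathrm{KL}(\nu\,\|\,\nu^0)\ge D .$$
We measure how well it describes a real function $F$ by
$$\mathcal E(F)=\bar F^\top(A^2+2I)^{-1}\bar F=\min_a\Big\{\|a\|^2+\tfrac12\|\bar F-Aa\|^2\Big\}.\tag{3}$$
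For Hilbert-valued $F$, put $\mathcal E(F)=\sup_{\|z\|\le1}\mathcal E(\langle z,F\rangle)$. We always have $\mathcal E(F)\le\|\bar F\|^2/2$.

**Lemma 3.1.** *For real $F$ and any $f\in\mathcal H_h$, we have $\mathcal E(F)\le\tau^2\|f\|_{\mathcal H_h}^2+\frac12\|\bar F-\bar f\|^2$. If $p$ has the form (1) for some real function $\theta$, then $D\le\mathcal E(\theta)/2$.*

**Theorem 3.2.** *For every Hilbert-valued $F$ and every $b$,*
$$\mathbb E\Big[\Big\|\sum_{i=1}^N\big\{F(T_i^{(b)},X_i)-F(T_i,X_i)\big\}\Big\|^2\,\Big|\,\mathcal O\Big]\le4\|\bar F\|^2+16\,D\,\mathcal E(F).$$

Under Assumption 3, the first term is $o_p(N)$ for any bounded $F$. The second is a product of two approximation errors, and it is the source of double robustness. Neither approximation is ever computed.

### 3.3 Randomization

Balance alone could be achieved by returning the data unchanged. The next result shows that any two outputs also behave like independent uniform rotations, as far as averages over blocks can tell.

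**Theorem 3.3.** *Let $f_1,\dots,f_J:\mathbb Z_m^2\to[-1,1]$ be determined by $\mathcal O$. For distinct $b,b'\in\{0,\dots,B\}$,*
$$\mathbb E\Big[\Big(\sum_{j=1}^J\Big\{f_j(c_j^{(b)},c_j^{(b')})-\frac1{m^2}\sum_{c,c'}f_j(c,c')\Big\}\Big)^2\,\Big|\,\mathcal O\Big]\le2J\Big(1+\frac{2\,Tr(K)}{\tau^2}+4D_0\Big).$$

Under Assumption 3 the right side is $o_p(N^2)$. Neither theorem assumes $H_0$, a model for $p$, or mixing of the chain.

## 4 Hypothesis Testing

Let $S_b=S(\mathbf T^{(b)})$, where the function $S$ may depend on $\mathcal O$, on $\mathbf W$, and on the unordered collection of all $B+1$ outputs. Given a radius $r>0$, the test rejects when
$$\hat p:=\frac{1+\sum_{b=1}^B\mathbf 1\{S_b\ge S_0\}}{B+1}\ \le\ \Phi\big(\Phi^{-1}(\alpha)-\tau r\big).\tag{4}$$

### 4.1 Finite-Sample Validity

**Theorem 4.1.** *Suppose that $H_0$ holds and that the law of $T$ given $X$ is in $\mathcal M(h,r)$. Then for every statistic and every $v\in(0,1)$,*
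$$\mathbb P(\hat p\le v\mid\mathcal O,\mathbf W)\le\Phi\big(\Phi^{-1}(v)+\tau r\big).$$
*In particular, the test (4) has Type I error at most $\alpha$. Under $H_0$ alone, the left side is at most $v+\sqrt{D/2}$.*

The first bound does not depend on the dimension, the covariate distribution or the quality of the blocks. Poor blocks can only reduce power.

### 4.2 Test Statistics and Consistency

Let $\Psi:\mathcal T\times\mathcal X\times\mathcal W\to\mathcal G$ be a bounded measurable map into a Hilbert space. Let $L_N$ be bounded operators on $\mathcal G$ that depend only on $\mathbf X$ and on the unordered values of $T$ in each block. Suppose that $L_N\to L$ in operator norm, in probability, for a deterministic $L$. We use the statistics
$$U_b=\frac1{\sqrt N}\sum_{i=1}^N\Big\{\Psi(T_i^{(b)},X_i,W_i)-\frac1{B+1}\sum_{b'=0}^B\Psi(T_i^{(b')},X_i,W_i)\Big\},\qquad S_b=\|L_NU_b\|^2.\tag{5}$$
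Their population target is $M=\mathbb E\Psi(T,X,W)-\mathbb E\Psi(T',X,W)$. Here and below, $T'$ is drawn from $p(\cdot\mid X)$ independently of $(T,W)$ given $X$.

**Conditional independence.** For a bounded kernel $k_T$ on $\mathcal T$, take $L_N=I$ and
$$\Psi(t,x,w)=k_T(\cdot,t)\otimes\ell(\cdot,w)\otimes k(\cdot,x).\tag{6}$$
This is a version of the statistic of Zhang et al. (2011) that uses no regressions.

**Level $s$ CMMD.** In the two-sample case, take (6) with $k_T(t,t')=tt'$. Fix $s\ge0$ and $\lambda>0$, put $n_j=\sum_{i\in I_j}T_i$, and set
$$\hat C=\frac1N\sum_j\frac{n_j(m-n_j)}{m(m-1)}\sum_{i\in I_j}k(\cdot,X_i)\otimes k(\cdot,X_i),\qquad L_NU=U(\hat C+\lambda I)^{-1}\hat C^{s/2}.$$
Lemma A.3 gives $\hat C\to C_O$, so $L_N$ converges by continuity of the functional calculus. When $\Delta$ exists, $M=\Delta C_O$, and $\|LM\|^2$ is the ridge-regularized form of $Tr(\Delta^*\Delta C_O^s)$.

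**Theorem 4.2.** *Suppose that Assumption 3 holds, $B\ge2$ and $(B+1)\alpha>1$. If $LM\neq0$, the test (4) with statistics (5) rejects with probability tending to one. In both examples, $LM\ne0$ under every alternative, provided that $k_T$ and $\ell$ are characteristic and $\mathcal H_k$ is dense in $L^2$ of the covariate distribution.*

### 4.3 Local Power

Fix a null law $P_0$. We consider local alternatives
$$dP_N=\{1+N^{-1/2}\eta(t,x,w)\}\,dP_0,$$
where $\eta$ is bounded and integrates to zero against $p(t\mid x)\,dt$ and against $P_0(dw\mid x)$. These have the same nuisance laws as $P_0$, and $\eta=0$ gives the null. Define
$$F(t,x)=\int\Psi(t,x,w)\,P_0(dw\mid x),$$
$$\xi(t,x,w)=\Psi(t,x,w)-F(t,x)-\int\{\Psi(t',x,w)-F(t',x)\}\,p(t'\mid x)\,dt'.$$
For the CMMD, $\xi=(t-e(x))(\ell(\cdot,w)-\mu_{W|x})\otimes k(\cdot,x)$. This is the overlap-weighted doubly robust pseudo-outcome with both nuisances at their true values.

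Let $G$ be a centered Gaussian element with covariance $\Sigma=\mathbb E_0[\xi\otimes\xi]$, and put $M_\eta=\mathbb E_0[\eta\xi]$. We assume that $LG$ is not almost surely zero, and we let $q$ be the $(1-\alpha)$ quantile of $\|LG\|$.

An *oracle* who knows both nuisance laws and uses $n$ observations rejects when $\|Ln^{-1/2}\sum_{i\le n}\xi(T_i,X_i,W_i)\|>q$. If $n/N\to\varrho$, its power under $P_N$ tends to
$$\operatorname{Pow}(\varrho)=\mathbb P\big(\|L(G+\sqrt\varrho\,M_\eta)\|>q\big).$$

**Theorem 4.3.** *Suppose that Assumption 3 holds and that $D\,\mathcal E(F)=o_p(N)$. Then the test (4) with statistics (5) has limiting Type I error at most $\alpha$ under $P_0$ for each $B\ge2$, and*
$$\lim_{B\to\infty}\lim_{N\to\infty}P_N(\text{reject})=\operatorname{Pow}(1-1/m).$$
*The condition $D\,\mathcal E(F)=o_p(N)$ holds in each of the following cases.*

*(i) The law of $T$ given $X$ is in $\mathcal M(h,r')$ for some $r'<\infty$.*

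*(ii) $\langle z,F\rangle\in\mathcal H_h$ for every $z\in\mathcal G$.*

*(iii) In the two-sample case on $[0,1]^d$, $h=tt'k_\gamma(x,x')$, where $k_\gamma$ reproduces the Sobolev space $H^\gamma$ with $\gamma>d/2$. The log-odds and the maps $F(t,\cdot)$ are Hölder smooth of positive orders $\beta_1$ and $\beta_2$, with $\beta_1+\beta_2>\gamma$.*

For the CMMD, choose $h=tt'\{k(x,x')+k(x,x')^2\}$. Case (i) holds when the log-odds lies in $\mathcal H_k$, whatever the outcome law. Case (ii) holds when the conditional mean operator exists, whatever the propensity, because
$$\langle z,F(t,x)\rangle=t\,\big\langle(C_{W|X}^*\otimes I)z,\ k(\cdot,x)\otimes k(\cdot,x)\big\rangle .$$
Thus one correct model suffices, with no rate condition and no uniform overlap. Existence of the operator is weaker than Assumption 5 of Moskvichev et al. (2026).

Case (iii) allows both models to be wrong. With a suitable $\gamma$ it covers all $\beta_1+\beta_2>d/2$, for any covariate distribution. Below this threshold, root-$N$ estimation of the expected conditional covariance is impossible in the minimax sense (Robins et al., 2009).

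### 4.4 Exact Double Robustness

Algorithm 1 can also be run with the roles of $T$ and $W$ exchanged, using the same blocks and a kernel $h'$ on $\mathcal W\times\mathcal X$. The *combined test* rejects when both versions of (4) reject. It is valid whenever one version is. The substance of the next theorem is that the two versions agree asymptotically, even when one of them uses an incorrect model.

**Theorem 4.4.** *(a) For every $N$ and any statistics, the combined test has Type I error at most $\alpha$ whenever the law of $T$ given $X$ is in $\mathcal M(h,r)$ or the law of $W$ given $X$ is in $\mathcal M(h',r)$.*

*Now suppose that Assumptions 2 and 3 hold for both versions, and that both use the statistics (5) with features (6).*

*(b) Under the conditions of Theorem 4.2, the combined test is consistent against every alternative.*

*(c) Let $\mathcal X=[0,1]^d$, let $k$ be Gaussian, and let $h=k_T\otimes k_\gamma$ and $h'=\ell\otimes k_\gamma$ for an integer $\gamma>d/2$. At every null law $P_0$ covered by (a) for which $LG$ is not almost surely zero,*
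$$\lim_{B\to\infty}\limsup_{N\to\infty}\big|P_N(\text{the combined test rejects})-\operatorname{Pow}(1-1/m)\big|=0 .$$

For example, with $m=20$ the test is exact over the union of the two models and has 95% of the oracle's efficiency.

### 4.5 Limitations

Exactness requires a radius $r$ from the user, although Theorem 4.3 does not require that radius to be correct. Theorems 4.1 and 4.4(a) hold uniformly over their models. The asymptotic results hold at each fixed law, with $m$ and $\lambda$ fixed, and we do not claim uniformity for them. In high dimension the blocks shrink slowly, so the limiting power may require large samples. We report no numerical experiments.

## 5 Conclusion

Conditioning on a noisy kernel embedding can replace knowledge of the propensity score. The resulting test keeps the finite-sample guarantee of Rosenbaum's scheme, applies to general conditional independence, and needs only one of two nonparametric models to be correct. Its local power can be made arbitrarily close to that of the doubly robust kernel test with known nuisances. Natural next steps are to let $\lambda$ decrease with $N$ and to invert the test to obtain confidence sets.

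---

# SUPPLEMENTARY MATERIAL

## A Preliminary Results

Fix $\mathcal O$. Let $\mathbb P_{\mathcal O}$ be the true conditional law of the variables in Algorithm 1, under which $\mathbf c^{(0)}\sim\nu$ and $g\sim\mathcal N(0,I)$ are independent. Let $\mathbb Q_a$ be the law obtained by instead drawing $\mathbf c^{(0)}\sim\nu^a$ and $g\sim\mathcal N(a,I)$ independently, and then running the same steps. Then
$$\mathrm{KL}(\mathbb P_{\mathcal O}\,\|\,\mathbb Q_a)=\mathrm{KL}(\nu\,\|\,\nu^a)+\tfrac12\|a\|^2.\tag{7}$$
Write $\vec q_y(\cdot\mid\mathbf c^*)$ for the law of a forward sweep, and put $g^{(b)}=y-Au(\mathbf c^{(b)})$.

**Lemma A.1.** *Under $\mathbb Q_a$, given $(y,\mathbf c^*)$, the vectors $\mathbf c^{(0)},\dots,\mathbf c^{(B)}$ are independent with common law $\vec q_y(\cdot\mid\mathbf c^*)$. In particular, each pair $(\mathbf c^{(b)},g^{(b)})$ has law $\nu^a\otimes\mathcal N(a,I)$.*

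*Proof.* The joint density of $(\mathbf c^{(0)},y)$ is proportional to
$$\exp\{a^\top Au(\mathbf c)-\tfrac12\|y-Au(\mathbf c)-a\|^2\}=\exp\{-\tfrac12\|y-Au(\mathbf c)\|^2+a^\top y-\tfrac12\|a\|^2\}.$$
Hence $\mathbf c^{(0)}$ has law $\pi_y$ given $y$. Each coordinate update is reversible for $\pi_y$, so the time reversal of the backward sweep is the forward sweep. Thus $\mathbf c^{(0)}$ has law $\vec q_y(\cdot\mid\mathbf c^*)$ given $(y,\mathbf c^*)$. The other vectors are drawn independently from this law by construction. ∎

We transfer bounds from $\mathbb Q_a$ to $\mathbb P_{\mathcal O}$ with the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P}Z\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log\mathbb E_{\mathbb Q}\exp Z.\tag{8}$$
The next bound is standard (see Hsu et al., 2012).

**Lemma A.2.** *Let $Z$ be a finite-dimensional random vector with $\mathbb E\exp\langle z,Z\rangle\le\exp\{\langle z,\Gamma z\rangle/2\}$ for all $z$, where $\Gamma\succeq0$. If $\sigma^2>0$ and $\sigma^2\ge\|\Gamma\|_{op}$, then*
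$$\log\mathbb E\exp\{\|Z\|^2/(4\sigma^2)\}\le Tr(\Gamma)/(2\sigma^2).$$

*Proof.* Let $\zeta$ be an independent standard Gaussian vector. The expectation equals
$$\mathbb E\exp\{\langle\zeta,Z\rangle/(\sqrt2\sigma)\}\le\mathbb E\exp\{\langle\zeta,\Gamma\zeta\rangle/(4\sigma^2)\}=\det(I-\Gamma/(2\sigma^2))^{-1/2}.$$
Now use $-\frac12\log(1-v)\le v$ for $v\in[0,\frac12]$. ∎

**Lemma A.3.** *Suppose that (2) holds. Then*
$$\sum_j\sum_{i,i'\in I_j}\|p(\cdot\mid X_i)-p(\cdot\mid X_{i'})\|_{1}=o_p(N).\tag{9}$$
*Moreover, $D_0=o_p(N)$, and $\|\bar F\|^2=o_p(N)$ for every bounded measurable Hilbert-valued $F$. In particular, $Tr(K)=o_p(N)$ if $h$ is bounded. In the two-sample case, $\hat C\to C_O$ in Hilbert–Schmidt norm, in probability.*

*Proof.* We may take $dt$ to be a probability measure. The maps $x\mapsto p(\cdot\mid x)$ and $x\mapsto F(\cdot,x)$ are Borel maps into separable $L^1$ and $L^2$ spaces. By Lusin's theorem, for any $\epsilon>0$ both are continuous on a compact set $\mathcal C$ of covariate probability at least $1-\epsilon$. The function
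$$\omega(x,x')=\|p(\cdot\mid x)-p(\cdot\mid x')\|_1+\int\|F(t,x)-F(t,x')\|^2p(t\mid x')\,dt$$
is bounded, is uniformly continuous on $\mathcal C^2$, and vanishes on the diagonal. Each index belongs to one block, so the fraction of within-block pairs with a point outside $\mathcal C$ is at most $2\epsilon+o_p(1)$. Together with (2), this gives
$$\sum_j\sum_{i,i'\in I_j}\omega(X_i,X_{i'})=o_p(N),\tag{10}$$
which includes (9).

Up to a relabelling of $c$, the contrasts $\bar F_{jc}$ are obtained by centering the sums $\sum_{i\in I_j}\{F(T_{i+c},X_i)-F(T_{i+c},X_{i+c})\}$ over $c$. Therefore
$$\|\bar F\|^2\le m\sum_j\sum_{i,i'\in I_j}\|F(T_{i'},X_i)-F(T_{i'},X_{i'})\|^2 .$$
By (10), its conditional mean given $\mathbf X$ is $o_p(N)$. Markov's inequality gives $\|\bar F\|^2=o_p(N)$. Taking $F=\phi$ gives the claim for $Tr(K)$.

Next, bounding KL by the $\chi^2$ divergence gives $D_0\le m\sum_{j,c}|\nu_j(c)-1/m|$. Let $p_j$ be the joint density of $(T_i)_{i\in I_j}$ given $\mathbf X$, and let $\tilde p_j$ be its average over rotations. Then
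$$\mathbb E\Big[\sum_c|\nu_j(c)-1/m|\,\Big|\,\mathbf X\Big]=\|p_j-\tilde p_j\|_1\le\frac1m\sum_{i,i'\in I_j}\|p(\cdot\mid X_i)-p(\cdot\mid X_{i'})\|_1 .$$
Hence $D_0=o_p(N)$ by (9).

Finally, given $\mathbf X$, the operator $\hat C$ is an average of independent bounded block terms. The conditional mean of $n_j(m-n_j)$ is the sum of $e(X_{i'})(1-e(X_{i''}))$ over distinct $i',i''\in I_j$. By (9), replacing $X_{i'}$ and $X_{i''}$ by $X_i$ in $\mathbb E[\hat C\mid\mathbf X]$ causes an $o_p(1)$ error. The law of large numbers finishes the proof. ∎

## B Proofs

### B.1 The Sampler

**Proof of Lemma 3.1.** Regard $\bar\phi$ as the operator from $\mathbb R^N$ to $\mathcal H_h$ with columns $\bar\phi_{jc}$. Its polar decomposition is $\bar\phi=VK^{1/2}$, with $V$ a partial isometry. For $f\in\mathcal H_h$,
$$\bar f=\bar\phi^*f=Aa,\qquad\text{where } a=\tau V^*f\text{ and }\|a\|\le\tau\|f\|_{\mathcal H_h}.\tag{11}$$
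Substituting this $a$ in (3) proves the first claim.

Under (1), the factors $p_1,p_2$ cancel, so $\nu(\mathbf c)\propto\exp\{\bar\theta^\top u(\mathbf c)\}$. The squared range of a vector is at most twice its squared norm. Hoeffding's lemma therefore gives, under any product law on $\mathbb Z_m^J$,
$$\log\mathbb E\exp\{v^\top(u(\mathbf c)-\mathbb Eu(\mathbf c))\}\le\|v\|^2/4.\tag{12}$$
Under $\nu$, with $v=Aa-\bar\theta$, the left side equals $\mathrm{KL}(\nu\,\|\,\nu^a)$. Adding $\|a\|^2/2$ and minimizing gives $D\le\mathcal E(\theta)/2$. ∎

**Proof of Theorem 3.2.** Let $a$ attain the minimum defining $D$, and put $\delta=u(\mathbf c^{(b)})-u(\mathbf c^{(0)})$. By the identity in (3), any $v\in\mathbb R^N$ can be written as $v=Av_1+v_2$ with
$$\|v_1\|^2+\tfrac12\|v_2\|^2=v^\top(A^2+2I)^{-1}v=:\sigma_v^2.$$
Since $A\delta=g^{(0)}-g^{(b)}$, we have
$$v^\top\delta=R_b-R_0,\qquad R_b=v_2^\top u(\mathbf c^{(b)})-v_1^\top g^{(b)} .$$
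By Lemma A.1 and (12), under $\mathbb Q_a$ the variables $R_b$ and $R_0$ have the same law, and after centering they are sub-Gaussian with variance proxy $\sigma_v^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathbb Q_a}\exp(v^\top\delta)\le\exp(2\sigma_v^2).$$

The sum in the theorem is $Z=\sum_{j,c}\delta_{jc}\bar F_{jc}$. Regard $\bar F$ as the operator with columns $\bar F_{jc}$. Then $Z$ satisfies the hypothesis of Lemma A.2 under $\mathbb Q_a$, with
$$\Gamma=4\bar F(A^2+2I)^{-1}\bar F^*,\qquad\|\Gamma\|_{op}=4\mathcal E(F),\qquad Tr(\Gamma)\le2\|\bar F\|^2.$$
If $\Gamma=0$, then $Z=0$. Otherwise (7), (8) and Lemma A.2 give
$$\mathbb E[\|Z\|^2\mid\mathcal O]\le4\|\Gamma\|_{op}D+2\,Tr(\Gamma)\le16\,D\,\mathcal E(F)+4\|\bar F\|^2.\qquad∎$$

**Proof of Theorem 3.3.** Let $Z$ be the centered sum in the statement. We first bound an exponential moment of $Z$ under $\mathbb Q_0$. By Lemma A.1, we may take $(b,b')=(0,1)$ for this purpose. Let
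$$\Lambda=m^J\,\vec q_y(\mathbf c^{(1)}\mid\mathbf c^*)>0$$
be the likelihood ratio of a forward sweep against uniform rotations. We claim that
$$\mathbb E_{\mathbb Q_0}\Lambda\le\exp\{Tr(A^2)\}.\tag{13}$$

By Lemma A.1, replacing $\mathbf c^{(1)}$ with $\mathbf c^{(0)}$ does not change the law of $\Lambda$. Hence
$$\mathbb E_{\mathbb Q_0}\Lambda=\mathbb E_{\mathbb Q_0}\prod_{j=1}^J\Lambda_j,\qquad\Lambda_j=m\,\pi_y\big(c_j^{(0)}\mid\mathbf c^{(0)}_{<j},\mathbf c^*_{>j}\big).$$
Let $A_{jc}$ denote the columns of $A$. Just before the backward sweep updates block $j$, the residual $y-Au(\cdot)$ equals
$$g_j=g-\sum_{l>j}\big(A_{lc_l^*}-A_{lc_l^{(0)}}\big).$$
That update selects $c$ with probability proportional to
$$\exp\Big\{g_j^\top\big(A_{jc}-A_{jc_j^{(0)}}\big)-\tfrac12\big\|A_{jc}-A_{jc_j^{(0)}}\big\|^2\Big\},\tag{14}$$
and $\Lambda_j/m$ is the probability that it selects $c_j^{(0)}$.

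The update thus uses only $g_j$, $c_j^{(0)}$ and fresh randomness. Let $\mathcal F_j$ be generated by $g$ and $(c_l^{(0)},c_l^*)_{l>j}$. Under $\mathbb Q_0$, the coordinate $c_j^{(0)}$ is uniform and independent of $\mathcal F_j$, while $g_j$ and $(\Lambda_l)_{l>j}$ are $\mathcal F_j$-measurable. The quadratic term in (14) is at most $\sum_c\|A_{jc}\|^2$, so
$$\Lambda_j\le\exp\Big\{\sum_c\|A_{jc}\|^2\Big\}\,\frac{m\exp(g_j^\top A_{jc_j^{(0)}})}{\sum_c\exp(g_j^\top A_{jc})}.$$
The fraction has conditional mean one given $\mathcal F_j$, however large $g_j$ is. Conditioning successively on $\mathcal F_1,\dots,\mathcal F_J$ proves (13).

Under the probability measure $\Lambda^{-1}d\mathbb Q_0$, the vectors $\mathbf c^{(0)}$ and $\mathbf c^{(1)}$ are independent and uniform. There $Z$ is sub-Gaussian with variance proxy $J$, and Lemma A.2 gives
$$\mathbb E_{\mathbb Q_0}\big[\Lambda^{-1}\exp\{Z^2/(4J)\}\big]\le\exp(1/2).$$
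By Cauchy–Schwarz and (13),
$$\log\mathbb E_{\mathbb Q_0}\exp\{Z^2/(8J)\}\le\tfrac12Tr(A^2)+\tfrac14 .$$
This bound holds for every pair $b\ne b'$. Now apply (8), using $\mathrm{KL}(\mathbb P_{\mathcal O}\,\|\,\mathbb Q_0)=D_0$ and $A^2=K/\tau^2$. ∎

We use Theorem 3.3 through the following law of large numbers. From here on, $\varrho=1-1/m$.

**Lemma B.1.** *Under Assumption 3, for every bounded measurable Hilbert-valued $f$ and all $b\ne b'$,*
$$\frac1N\sum_if(X_i,T_i^{(b)},T_i^{(b')})\overset p\to\frac1m\,\mathbb Ef(X,T,T)+\varrho\,\mathbb Ef(X,T,T').$$

*Proof.* First let $f$ be real. By Theorem 3.3 and Lemma A.3, the left side differs by $o_p(1)$ from
$$\frac1{Nm^2}\sum_j\sum_{i,i',i''\in I_j}f(X_i,T_{i'},T_{i''}).$$
Given $\mathbf X$, the block terms are independent and bounded, so this is within $o_p(1)$ of its conditional mean. By (9), we may compute that mean with $T_{i'}$ and $T_{i''}$ drawn from $p(\cdot\mid X_i)$, at a further cost of $o_p(1)$. A fraction $1/m$ of the terms have $i'=i''$. The law of large numbers for the $X_i$ gives the claim.

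For Hilbert-valued $f$, apply the real case to finitely many coordinates and to the norm of the remainder. Then let the number of coordinates grow. ∎

### B.2 Hypothesis Testing

**Proof of Theorem 4.1.** Under $H_0$, further conditioning on $\mathbf W$ leaves $\mathbb P_{\mathcal O}$ unchanged. With $\mathbf W$ fixed, Lemma A.1 shows that $S_0,\dots,S_B$ are exchangeable under every $\mathbb Q_a$. Thus $\mathbb Q_a(\hat p\le v)\le v$. Pinsker's inequality and (7) give the bound $v+\sqrt{D/2}$.

In the model $\mathcal M(h,r)$, equation (11) provides $a$ with $\nu=\nu^a$ and $\|a\|\le\tau r$. The likelihood ratio of $\mathbb P_{\mathcal O}$ to $\mathbb Q_a$ is then that of $\mathcal N(0,I)$ to $\mathcal N(a,I)$, evaluated at $g$. By the Neyman–Pearson lemma, an event of $\mathbb Q_a$-probability at most $v$ has $\mathbb P_{\mathcal O}$-probability at most $\Phi(\Phi^{-1}(v)+\|a\|)$.

The threshold in (4) is a function of $\mathcal O$, so we may take it as $v$. This gives Type I error at most $\alpha$. ∎

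Under Assumption 3, the threshold in (4) is below $\alpha$ and tends to $\alpha$ in probability. For fixed $B$, the rejection event therefore agrees with $\{\hat p<\alpha\}$ with probability tending to one.

Let $\mathcal F$ be generated by $\mathbf X$, $\mathbf T$ and all variables of the sampler. The sampler does not use $\mathbf W$. Hence, given $\mathcal F$, the $W_i$ are independent, each with its conditional law given $(X_i,T_i)$.

**Proof of Theorem 4.2.** For $b\ge1$, consider
$$\frac1N\sum_i\{\Psi(T_i,X_i,W_i)-\Psi(T_i^{(b)},X_i,W_i)\}.$$
It is within $O_p(N^{-1/2})$ of its conditional mean given $\mathcal F$. Apply Lemma B.1 to
$$f(x,t,t')=\mathbb E[\Psi(t,x,W)-\Psi(t',x,W)\mid X=x,T=t].$$
The conditional mean tends to $\varrho M$. Hence
$$\frac{U_0}{\sqrt N}\overset p\to\frac{B\varrho M}{B+1},\qquad\frac{U_b}{\sqrt N}\overset p\to-\frac{\varrho M}{B+1}\quad(b\ge1).$$
If $LM\neq0$ and $B\ge2$, then $\hat p=1/(B+1)<\alpha$ with probability tending to one.

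For the features (6), $M=\mathbb E[V(X)\otimes k(\cdot,X)]$, where $V(x)$ is the conditional cross-covariance of $k_T(\cdot,T)$ and $\ell(\cdot,W)$. If $M=0$, density of $\mathcal H_k$ gives $V(X)=0$ almost surely. For two bounded characteristic kernels, a vanishing cross-covariance implies independence (Szabó and Sriperumbudur, 2018), so $H_0$ holds.

For the CMMD, $M$ vanishes on $\ker C_O$, and the closure of the range of $(C_O+\lambda I)^{-1}C_O^{s/2}$ contains $(\ker C_O)^\perp$. Hence $M\ne0$ implies $LM\neq0$. ∎

**Proof of Theorem 4.3.** The law of $(\mathbf X,\mathbf T)$ and of the sampler is the same under $P_N$ and $P_0$.

*Step 1: removing the nuisance terms.* Put
$$V_b=N^{-1/2}\sum_i\xi(T_i^{(b)},X_i,W_i),$$
and let $\bar V$ be the mean of $V_0,\dots,V_B$. The function $\Psi-F-\xi$ does not depend on $t$, so it cancels in (5). By Theorem 3.2, Lemma A.3 and the condition $D\,\mathcal E(F)=o_p(N)$, the contribution of $F$ to (5) is $o_p(1)$. Thus
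$$U_b=V_b-\bar V+o_p(1).\tag{15}$$

*Step 2: the joint limit.* Given $\mathcal F$, the vector $(V_0,\dots,V_B)$ is a sum of independent terms bounded by a constant times $N^{-1/2}$. Its conditional means and covariances are
$$\mathbb E[V_b\mid\mathcal F]=\frac1N\sum_i\int\xi(T_i^{(b)},X_i,w)\,\eta(T_i,X_i,w)\,P_0(dw\mid X_i),$$
$$\operatorname{Cov}(V_b,V_{b'}\mid\mathcal F)=\frac1N\sum_i\int\xi(T_i^{(b)},X_i,w)\otimes\xi(T_i^{(b')},X_i,w)\,P_0(dw\mid X_i)+O(N^{-1/2}).$$
Apply Lemma B.1. The terms involving $T'$ vanish, because $\xi$ integrates to zero in $t$. The means therefore tend to $M_\eta$ for $b=0$ and to $M_\eta/m$ otherwise. The covariances tend to $\Sigma$ for $b=b'$ and to $\Sigma/m$ otherwise.

Lindeberg's theorem gives convergence of all finite-dimensional projections. If $\Pi$ projects onto the complement of finitely many basis vectors, Lemma B.1 also gives
$$\mathbb E[\|\Pi V_b\|^2\mid\mathcal F]\le\|\Pi M_\eta\|^2+\mathbb E_0\|\Pi\xi\|^2+o_p(1).$$
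The first two terms vanish as the number of basis vectors grows, so the convergence holds in $\mathcal G^{B+1}$.

Let $G_*,G_0,\dots,G_B$ be independent copies of $G$, and put $Z_b=G_b+\sqrt\varrho M_\eta\mathbf 1\{b=0\}$, with mean $\bar Z$. We have shown that
$$(V_b)_b\Rightarrow\big(M_\eta/m+G_*/\sqrt m+\sqrt\varrho\,Z_b\big)_b,\qquad\text{and so}\qquad(U_b)_b\Rightarrow\sqrt\varrho\,(Z_b-\bar Z)_b .$$

*Step 3: level and power.* The limit of $S_0-S_b$ is
$$\varrho\,\big\langle L(Z_0-Z_b),\ L(Z_0+Z_b-2\bar Z)\big\rangle.$$
For $B\ge2$, the two factors are independent Gaussian elements whose covariances are positive multiples of $L\Sigma L^*\neq0$. Ties therefore have probability zero, and $\hat p$ converges in law to the rank $p$-value of the limits. When $\eta=0$ the limits are exchangeable, which proves the level claim.

As $B\to\infty$, we have $\bar Z\to0$ almost surely. The empirical distribution function of the $\|L(Z_b-\bar Z)\|$ converges uniformly to that of $\|LG\|$, which is continuous and strictly increasing on $(0,\infty)$. Also, $\|LZ_0\|$ has no atoms. Consequently,
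$$\lim_{B\to\infty}\limsup_{N\to\infty}P_N\Big(\mathbf 1\{\text{reject}\}\ne\mathbf 1\{\|LU_0\|>\sqrt\varrho\,q\}\Big)=0,\tag{16}$$
and the power tends to $\mathbb P(\|LZ_0\|>q)=\operatorname{Pow}(\varrho)$.

*Step 4: the three cases.* In case (i), Lemma 3.1 gives $D\le r'^2/2$, while $\mathcal E(F)\le\|\bar F\|^2/2=o_p(N)$.

In case (ii), the map $z\mapsto\langle z,F\rangle$ from $\mathcal G$ to $\mathcal H_h$ is bounded by the closed graph theorem. Lemma 3.1 gives $\mathcal E(F)=O(1)$, while $D\le D_0=o_p(N)$.

In case (iii), decrease the exponents if necessary so that each is below $\gamma$ and their sum still exceeds $\gamma$. Let $f$ have Hölder norm at most one, of order $\beta<\gamma$. Extend $f$ to a compactly supported function on $\mathbb R^d$. Its Littlewood–Paley piece at frequency $2^l$ has supremum norm and $L^2$ norm $O(2^{-l\beta})$. Truncating at frequency $\Omega\ge1$ therefore gives $f_\Omega$ with
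$$\|f-f_\Omega\|_\infty=O(\Omega^{-\beta}),\qquad\|f_\Omega\|_{H^\gamma}=O(\Omega^{\gamma-\beta}).$$
By Lemma 3.1 with $\Omega=N^{1/(2\gamma)}$,
$$\mathcal E(tf)=O\big(\Omega^{2(\gamma-\beta)}+N\Omega^{-2\beta}\big)=O(N^{1-\beta/\gamma}).$$
Apply this to the log-odds, and to $\langle z,F(1,\cdot)-F(0,\cdot)\rangle$ uniformly over $\|z\|\le1$. Since $F(0,x)$ has zero contrasts, we obtain
$$D\,\mathcal E(F)=O\big(N^{2-(\beta_1+\beta_2)/\gamma}\big)=o(N).\qquad∎$$

**Proof of Theorem 4.4.** Part (a) follows from Theorem 4.1, applied to the version whose model is correct. Part (b) follows from Theorem 4.2, since both versions have the same $M$.

For (c), suppose by symmetry that the law of $T$ given $X$ is in $\mathcal M(h,r)$. We mark the quantities of the version that rotates $W$ with a dagger. Both versions have the same $\xi$ and the same $V_0$.

*Step 1: Theorem 4.3 applies to both versions.* The version that rotates $T$ is in case (i). We show that the other is in case (ii).

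Write $\psi(t)=k_T(\cdot,t)$. Then $\theta(t,x)=\langle\vartheta(x),\psi(t)\rangle$ for some $\vartheta\in H^\gamma(\mathcal X;\mathcal H_{k_T})$. Since $\theta$ is bounded, $p_1$ is integrable, and
$$\mu_{T|x}:=\mathbb E[\psi(T)\mid X=x]=\nabla\mathcal L(\vartheta(x)),\qquad\mathcal L(v)=\log\int\exp\{\langle v,\psi(t)\rangle\}\,p_1(t)\,dt .$$
Because $\psi$ is bounded, all derivatives of $\mathcal L$ are bounded on bounded sets. The map $x\mapsto k(\cdot,x)$ is smooth.

Put $\chi(x)=\mu_{T|x}\otimes k(\cdot,x)$. By the chain rule, each derivative of $\chi$ of order at most $\gamma$ is bounded by a constant times a finite sum of products $\prod_l\|\nabla^{n_l}\vartheta\|$, with $n_l\ge1$ and $\sum_ln_l\le\gamma$. Since $\gamma>d/2$, Sobolev embedding gives $\nabla^n\vartheta\in L^{2\gamma/n}$. By Hölder's inequality, each product lies in $L^2$. Thus $\chi$ is of class $H^\gamma$.

Regard $z\in\mathcal G$ as a Hilbert–Schmidt operator from $\mathcal H_{k_T}\otimes\mathcal H_k$ to $\mathcal H_\ell$. Then
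$$\langle z,F^\dagger(w,x)\rangle=\langle z\chi(x),\ell(\cdot,w)\rangle,\qquad z\chi\in H^\gamma(\mathcal X;\mathcal H_\ell).$$
This function lies in $\mathcal H_{h'}$, as case (ii) requires.

*Step 2: the two statistics agree.* Work under $P_0$, and define
$$V_*=\frac1{m\sqrt N}\sum_j\sum_{i,i'\in I_j}\xi(T_{i'},X_i,W_i),\qquad V_*^\dagger=\frac1{m\sqrt N}\sum_j\sum_{i,i'\in I_j}\xi(T_{i'},X_{i'},W_i).$$
These are the averages of $V_b$ and $V_b^\dagger$ over uniform rotations. We can write
$$\mathbb E_0[\langle V_b-V_*,V_{b'}-V_*\rangle\mid\mathcal F]=\frac1N\sum_jf_j(c_j^{(b)},c_j^{(b')}),$$
where the $f_j$ are uniformly bounded, are determined by $\mathcal O$, and have mean zero over $\mathbb Z_m^2$. For $b\ne b'$, this tends to zero in probability by Theorem 3.3, and hence in mean. It follows that
$$\limsup_N\mathbb E_0\|\bar V-V_*\|^2=O(1/B).$$
The same bound holds for $\bar V^\dagger-V_*^\dagger$.

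Given $\mathbf X$, the difference $V_*-V_*^\dagger$ is a sum of independent block terms. These have mean zero: integrate over $W_i$ in the first sum and over $T_{i'}$ in the second. The terms with $i=i'$ cancel. Therefore
$$\mathbb E_0[\|V_*-V_*^\dagger\|^2\mid\mathbf X]\le\frac1N\sum_j\sum_{\substack{i,i'\in I_j\\ i\ne i'}}\iint\|\xi(t,X_i,w)-\xi(t,X_{i'},w)\|^2\,p(t\mid X_{i'})\,dt\,P_0(dw\mid X_i).$$
This is $o_p(1)$ by the argument for (10), with Lusin's theorem applied to both conditional densities and to $x\mapsto\xi(\cdot,x,\cdot)$. Combining these bounds with (15) gives, for every $\epsilon>0$,
$$\lim_{B\to\infty}\limsup_{N\to\infty}P_0\big(\|U_0-U_0^\dagger\|>\epsilon\big)=0.\tag{17}$$

*Step 3: the two decisions agree.* The likelihood ratio of the sample under $P_N$ against $P_0$ has second moment at most $\exp(\mathbb E_0\eta^2)$. By Cauchy–Schwarz, (17) also holds under $P_N$.

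In the iterated limit, $\|LU_0\|$ has the law of $\sqrt\varrho\,\|LZ_0\|$, which has no atoms. By (16) for both versions and (17), the probability that the two decisions differ tends to zero. The combined test therefore has the same limiting power as each version, namely $\operatorname{Pow}(1-1/m)$. ∎
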